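\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mD}{\bm{D}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mS}{\bm{S}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Compressed Descent with Matrix Stepsizes\\ Beyond the Trace of the Smoothness Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
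This paper improves the convergence theorem for det-CGD of Li, Karagulyan and Richt\'arik in two ways. For a non-convex objective with smoothness matrix $\mL$ and initial gap $\Delta$, that theorem needs at least $\lambda_{\max}(\mL)\Delta/\eps^2$ iterations and $\tr(\mL)\Delta/\eps^2$ transmitted numbers to certify Euclidean $\eps$-stationarity. First, we remove the smoothness matrix. The scalar inequality $\tr\nabla^2 f\le\tau$, in which negative curvature cancels positive curvature, is enough to reach $\eps$-stationarity in $O(\tau\Delta/\eps^2)$ iterations of one bit each. No Lipschitz constant and no dimension factor appear. For $d\ge7$ the rate is optimal even among uncompressed methods. The result extends to every matrix stepsize, including stepsizes that vary in space. Second, under the original assumptions, we replace $\lambda_{\max}(\mL)$ by the geometric mean of the four largest eigenvalues, and we discount the trace in the same way. As a consequence, the determinant rate of det-CGD is attainable in the Euclidean norm if and only if $d\le4$. Both methods use function values.
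\end{abstract}

\section{Introduction}

Training a machine learning model usually means minimizing a non-convex function, and a realistic goal is a point with a small gradient. When the function is stored on a remote node, the cost of reaching such a point is often dominated by the messages that the node sends. We study the problem
\begin{equation*}
\min_{x\in\R^d} f(x)
\end{equation*}
for a differentiable $f$ and a starting point $x^0$. The following condition is in force throughout.

\begin{assumption}\label{ass:inf}
The infimum $f^{\inf}$ of $f$ is finite, and $f(x^0)-f^{\inf}\le\Delta$ for a given $\Delta>0$.
\end{assumption}

Compressed gradient descent (CGD) \cite{khirirat} shortens the messages, for instance by multiplying the gradient by a random matrix of low rank, called a sketch. Li, Karagulyan and Richt\'arik \cite{detcgd} combined sketches with a matrix stepsize under the next hypothesis.

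\begin{assumption}[Matrix smoothness]\label{ass:L}
For a positive definite matrix $\mL$ and all $x,y\in\R^d$,
\[
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\langle\mL(y-x),y-x\rangle .
\]
\end{assumption}

Their two methods, det-CGD1 and det-CGD2, have the form $x^{k+1}=x^k-\mR^k\nabla f(x^k)$ with $\mR^k=\mD\mS^k$ and $\mR^k=\mS^k\mD$, respectively. Here $\mD$ is positive definite, and the sketches $\mS^k$ are i.i.d., positive semi-definite and of mean $\mI_d$. Their main theorem \cite[Theorem 1]{detcgd} is the implication
\begin{equation}\label{eq:source}
\E\big[(\mR^k)^\top\mL\mR^k\big]\preceq\mD
\quad\Longrightarrow\quad
\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla f(x^k)}_{\mD}^2\le\frac{2\Delta}{K}.
\end{equation}
After the norm is rescaled to have determinant one, their best choices need $O(\det(\mL)^{1/d}\Delta/\eps^2)$ iterations and $d$ times as many transmitted numbers. They point out that this does not yield stationarity in the Euclidean norm. For that norm, the factors that \eqref{eq:source} can deliver are no smaller than $\lambda_{\max}(\mL)$ for iterations and $\tr(\mL)$ for communication (Proposition~\ref{prop:barrier}).

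We show that these factors overpay for two different reasons. A single matrix $\mL$ has to dominate the Hessian at every point and in every direction, although only the signed trace of the Hessian is needed. Moreover, even in the worst case over $\mL$-smooth functions, the largest eigenvalues of $\mL$ do not have to be paid for in full.

\subsection{Related work}

Smoothness matrices were brought into compression in \cite{safaryan}. The follow-up \cite{detmarina} to det-CGD adds variance reduction for several clients and assumes Lipschitz gradients. Complexities proportional to $\tr(\mL)$ are known for coordinate descent with importance sampling \cite{nesterov} and for shared Gaussian sketches \cite{core}. For convex problems they can be obtained without knowing $\mL$ \cite{omiya}. Similar effective dimensions appear in zeroth-order optimization \cite{mezo,yue}.

The closest result to our first theorem is due to Peng, Tang and Jia \cite{peng}. Suppose that, on $\{f<f(x^0)\}$, the gradient is locally $\ell$-Lipschitz and the \emph{positive} eigenvalues of the Hessian sum to at most $\tau_+$. They prove that the three-point method of \cite{stp} then needs $O(\max\{\ell,\tau_+\}\Delta/\eps^2)$ function values. Like Assumption~\ref{ass:L}, this hypothesis bounds every eigenvalue of the Hessian from above. To our knowledge, no dimension-free rate was known under a bound on the signed trace alone.

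Our second theorem is related to the search for stationary points in low dimension. Random sampling before descent goes back to Aldous \cite{aldous} and Vavasis \cite{vavasis}. Trapping a stationary point inside a region is the idea behind \cite{bubeck,hz}. With a scalar smoothness constant, gradient descent can be beaten for $d=1$ \cite{chewi} and $d=2$ \cite{hz}, and it is optimal for $d\ge7$ \cite{zls}. Randomized methods in fixed dimension are also the subject of \cite{fixed}, and we claim no priority for the scalar special case of our second theorem. Its point is the dependence on the spectrum of $\mL$ in arbitrary dimension.

\subsection{Contributions}

Our results are listed below and compared with earlier ones in Table~\ref{tab}.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a stationarity inequality for every $C^2$ function that is bounded below, with no stepsize condition. If $\tr(\mD\nabla^2f)\le\tau$, it yields the rate $O(\tau\Delta/K)$ with one bit per iteration. It recovers every communication bound that follows from \eqref{eq:source}, up to an absolute constant, and its bound can be smaller by an arbitrarily large factor.
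\item The matrix $\mD$ may depend on $x$. The determinant of a global bound on the Hessian is then replaced by the supremum of pointwise determinants (Corollary~\ref{cor:det}).
\item The rate is minimax optimal for $d\ge7$. On the same class, deterministic methods and det-CGD with sparsifying sketches have no finite guarantee (Proposition~\ref{prop:lower}).
\item Under the assumptions of \cite{detcgd}, Theorem~\ref{thm:spec} improves both the iteration and the communication complexity, in any prescribed matrix norm. Corollary~\ref{cor:four} identifies the dimensions in which the determinant rate holds for the Euclidean norm.
\end{itemize}

\subsection{Preliminaries}

We write $\bbS^d_{++}$ for the symmetric positive definite matrices, $\norm{x}_{\mQ}^2=\langle\mQ x,x\rangle$, and $u_\pm=\max\{\pm u,0\}$. An \emph{evaluation} is a computation of $f$, $\nabla f$ or both at one point, so det-CGD makes one evaluation per iteration. Sending a sketch of rank $r$ costs $r$ real numbers. The node and the server share their randomness. Constants hidden in our complexity upper bounds are absolute.

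\section{The algorithms}\label{sec:alg}

\paragraph{The first method.}
Fix $\mD\in\bbS^d_{++}$ and $\gamma>0$, and let $\xi,\xi^0,\xi^1,\dots$ be independent standard Gaussian vectors. The iteration is
\begin{equation}\label{eq:alg}
y^k=x^k+\gamma\mD^{1/2}\xi^k,\qquad
x^{k+1}=\begin{cases}y^k&\text{if }f(y^k)<f(x^k),\\ x^k&\text{otherwise.}\end{cases}
\tag{tr-CGD}
\end{equation}
The node sends one bit, which is the finite-difference version of the sign of a rank-one sketch. After $K$ iterations we draw $\kappa$ uniformly from $\{0,\dots,K-1\}$ and $u$ uniformly from $[0,1]$, and return
\[
\hat x=x^\kappa+\gamma\sqrt u\,\mD^{1/2}\xi .
\]
The update itself is the classical random search of Matyas \cite{matyas}. What we add is the output rule, the analysis and the following extension.

A \emph{stepsize field} is a locally Lipschitz map $\mD:\R^d\to\bbS^d_{++}$ such that $\tr\mD(x)/(1+\norm x^2)$ is bounded. For such a field and a Brownian motion $B$, the equation
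\begin{equation}\label{eq:sde}
dX_s=\gamma\mD(X_s)^{1/2}\,dB_s,\qquad X_0=x,
\end{equation}
has a unique global solution. We let $y^k$ be $X_1$ for a path started at $x^k$, and we let $\hat x$ be $X_u$ for a fresh path started at $x^\kappa$. Sampling these paths requires no access to $f$. A constant field gives the formulas above.

\paragraph{The second method.}
Suppose Assumption~\ref{ass:L} holds and the goal is $\norm{\nabla f}_{\mQ}\le\eps$ for a given $\mQ\in\bbS^d_{++}$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mQ\mL$, put $\lambda_j=0$ for $j>d$, and define
\begin{equation}\label{eq:T}
T_j=\frac{\lambda_j\Delta}{\eps^2},\qquad h=\frac{\Delta}{1+T_4}.
\end{equation}
Substitute $x=\mL^{-1/2}\bm Oz$, where the orthogonal matrix $\bm O$ diagonalizes $\mL^{1/2}\mQ\mL^{1/2}$. This reduces the problem to $\mL=\mI_d$ and $\mQ=\Diag(\lambda_1,\dots,\lambda_d)$. In these coordinates, the method det$_4$-CGD repeats the following pass.
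\begin{enumerate}
\item Apply the routine of Lemma~\ref{lem:head} to the first $m=\min\{3,d\}$ coordinates, keeping the others fixed.
\item The node reports whether $\norm{\nabla f(x)}_{\mQ}\le\eps$. If so, return $x$.
\item Select each $j\ge4$ independently with probability $T_j/(1+T_4)$. Simultaneously replace $x_j$ by $x_j-\partial_jf(x)$ for all selected $j$.
\end{enumerate}
Step 3 is a det-CGD step with importance sampling. The gain comes from Step 1.

\begin{lemma}\label{lem:head}
Let $m\le3$, let $g:\R^m\to\R$ satisfy Assumption~\ref{ass:L} with the matrix $\mI_m$, and let $h,\eps>0$ and $\lambda_1\ge\dots\ge\lambda_m>0$. There is a randomized routine that, given $x$, returns $y$ such that $g(y)\le g(x)$ and
\[
g(y)\le g(x)-h\qquad\text{or}\qquad\sum_{j=1}^m\lambda_j(\partial_jg(y))^2\le\frac{\eps^2}{2}.
\]
Its expected number of evaluations is $O\big(\prod_{j=1}^m(1+h\lambda_j/\eps^2)^{1/4}\big)$.
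\end{lemma}

\section{Main results}

We begin with the limits of \eqref{eq:source}. Proofs are collected in the Appendix.

\begin{proposition}\label{prop:barrier}
The stepsize condition in \eqref{eq:source} implies $\lambda_{\max}(\mD\mL)\le1$ and $\tr(\mD\mL)\le\E\rank\mS^k$.
\end{proposition}

To deduce $\E\norm{\nabla f}^2_{\mQ}\le\eps^2$ from \eqref{eq:source}, one takes $\alpha$ with $\mQ\preceq\alpha\mD$ and $K\ge2\alpha\Delta/\eps^2$. By the proposition, this means at least $2\lambda_{\max}(\mQ\mL)\Delta/\eps^2$ iterations and $2\tr(\mQ\mL)\Delta/\eps^2$ numbers in expectation, whatever the sketch.

We now replace matrix smoothness and the stepsize condition by one scalar inequality.

\begin{assumption}[Trace smoothness]\label{ass:tr}
For some $\tau>0$ we have $\tr\big(\mD(x)\nabla^2f(x)\big)\le\tau$ on $\R^d$. Either $f\in C^2$, or $\mD$ is constant, $f\in C^1$ and the inequality holds in the sense of distributions.
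\end{assumption}

Under Assumption~\ref{ass:L}, the function $\frac12\norm{x}_{\mL}^2-f(x)$ is convex and differentiable, hence $C^1$. So Assumption~\ref{ass:tr} holds for every constant $\mD$, with $\tau=\tr(\mD\mL)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:inf} hold, let $\mD$ be a stepsize field, and let $\hat x$ be the output of \ref{eq:alg} after $K\ge1$ iterations. Put $G=\norm{\nabla f(\hat x)}_{\mD(\hat x)}$.
\begin{itemize}
\item[i)] If $f\in C^2$, then for all $\gamma,\eps>0$,
\begin{equation}\label{eq:uncond}
\E\min\{G^2,\eps^2\}\le\eps\left(\frac{4\Delta}{\gamma K}+2\gamma\,\E\Big[\big(\tr(\mD(\hat x)\nabla^2f(\hat x))\big)_+\Big]\right).
\end{equation}
\item[ii)] If Assumption~\ref{ass:tr} holds and $\gamma^2=2\Delta/(\tau K)$, then for all $\eps>0$,
\begin{equation}\label{eq:tail}
\Prob(G\ge\eps)\le\frac1\eps\sqrt{\frac{32\tau\Delta}{K}}.
\end{equation}
Moreover, among the outputs of three independent runs, the one $\bar x$ with the smallest $G$ satisfies
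\begin{equation}\label{eq:mean}
\E\norm{\nabla f(\bar x)}^2_{\mD(\bar x)}\le\frac{96\,\tau\Delta}{K}.
\end{equation}
\end{itemize}
\end{theorem}

The positive part in \eqref{eq:uncond} is taken after the eigenvalues are summed. There is no descent lemma on this class, because the curvature along a step can be arbitrarily large. The proof follows $f$ along the path \eqref{eq:sde} instead. The trace controls the drift of this process, and the gradient determines its quadratic variation. Burkholder's weak-type argument \cite{burkholder} then shows that a large gradient forces large downward fluctuations, and the method accepts them.

To compare with \eqref{eq:source}, take any sketch and stepsize admitted there and put $\zeta=\E\rank\mS^k$. Proposition~\ref{prop:barrier} allows $\tau=\zeta$. Three runs of $\lceil48\zeta K\rceil$ iterations therefore reach the same error $2\Delta/K$ in the same norm. They send $3\lceil48\zeta K\rceil$ bits and three gradient norms, whereas det-CGD sends $\zeta K$ real numbers.

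The gain can be unbounded. For $d\ge3$ and a nonempty finite set $\mathcal A\subset\R^d$, consider a confining potential with Coulomb-type repulsion:
\[
f(x)=\frac{\norm x^2}{2d}+\sum_{a\in\mathcal A}\phi\Big(\frac{x-a}{\delta}\Big),\qquad\phi(z)=(1+\norm z^2)^{-1/2}.
\]
We have $\tr\nabla^2\phi(z)=-\big(d+(d-3)\norm z^2\big)(1+\norm z^2)^{-5/2}\le0$. Thus $\tau=1$ works for $\mD=\mI_d$ and every $\delta$, and the initial gap stays bounded as $\delta\to0$. The radial second derivative of $\phi$ is positive at $\norm z=1$, so $\lambda_{\max}(\mL)$ is at least of order $\delta^{-2}$. The same holds for the constants of \cite{peng} when $x^0$ is far enough away that its sublevel set contains a neighborhood of $\mathcal A$.

Since the method only compares values, the hypothesis can also be localized.

\begin{corollary}\label{cor:local}
Let $f\in C^2$ and $H>0$. If the inequality of Assumption~\ref{ass:tr} holds only on $\{f<f(x^0)+H\}$, then \eqref{eq:tail} holds with $6\Delta/(HK)$ added to its right-hand side.
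\end{corollary}

\begin{table}[t]
\centering\small
\caption{Cost of Euclidean $\eps$-stationarity, in units of $\Delta/\eps^2$ and up to absolute constants. Here $\lambda_j$ are the eigenvalues of $\mL$ and $\bar\lambda=(\lambda_1\lambda_2\lambda_3\lambda_4)^{1/4}$. Row 4 is written for $\eps^2\le\lambda_4\Delta$.}\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
No.&Method&Hypothesis&Evaluations&Communication\\
\midrule
1&det-CGD \cite{detcgd}, at best&Assumption~\ref{ass:L}&$\lambda_1$&$\sum_j\lambda_j$ reals\\
2&Three-point method \cite{peng}&$\ell$-Lipschitz $\nabla f$, positive trace $\le\tau_+$&$\max\{\ell,\tau_+\}$&$\max\{\ell,\tau_+\}$ bits\\
\midrule
3&tr-CGD&$\tr\nabla^2f\le\tau$&$\tau$&$\tau$ bits\\
4&det$_4$-CGD&Assumption~\ref{ass:L}&$\bar\lambda$&$\bar\lambda+\sum_{j\ge5}\lambda_j$ reals\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimal matrix stepsize}

In Theorem~\ref{thm:main} the matrix $\mD$ is simply the norm in which stationarity is wanted. With the normalization $\det\mD=1$ of \cite{detcgd}, the inequality between arithmetic and geometric means gives $\tr(\mD\mL)\ge d\det(\mL)^{1/d}$, with equality when $\mD$ is proportional to $\mL^{-1}$. This choice can now be made separately at each point.

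\begin{corollary}\label{cor:det}
Let $f\in C^2$ satisfy $\nabla^2f(x)\preceq\mL(x)$ with known $\mL(x)\in\bbS^d_{++}$. Suppose that $\mD(x)=\det(\mL(x))^{1/d}\mL(x)^{-1}$ is a stepsize field. Then $\det\mD(x)=1$ for all $x$, and \eqref{eq:mean} holds with
\[
\tau=d\,\sup_x\det(\mL(x))^{1/d},
\]
provided this is finite.
\end{corollary}

Indeed, $\tr(\mD(x)\nabla^2f(x))\le\tr(\mD(x)\mL(x))\le\tau$. The speed at which $\mL(x)$ varies does not enter the bound. For example, let $\mL(x)=\mI_d+\Lambda v(x)v(x)^\top$, where $\norm{v(x)}\le1$ and $v$ takes every unit value. A constant matrix above all $\mL(x)$ is at least $(1+\Lambda)\mI_d$, which gives the factor $d(1+\Lambda)$. The corollary gives $d(1+\Lambda)^{1/d}$.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Fix a constant $\mD\in\bbS^d_{++}$ and $\tau,\Delta>0$. Consider methods that receive the value and the full gradient at every evaluation, on the class defined by Assumptions~\ref{ass:inf} and~\ref{ass:tr}. There is an absolute constant $c>0$ for which the following hold.
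\begin{itemize}
\item[i)] Let $d\ge7$ and $\eps^2\le c\tau\Delta$. A randomized method that achieves $\norm{\nabla f}_{\mD}\le\eps$ with probability at least $1/2$ on every instance needs $c\tau\Delta/\eps^2$ evaluations in the worst case.
\item[ii)] Let $d\ge2$ and $\Gamma>0$. Suppose a method makes a bounded number of evaluations and its random seed takes finitely many values. Then the class contains a smooth $f$ with $\norm{\nabla f}_{\mD}=\Gamma$ at every point that the method evaluates or returns.
\end{itemize}
\end{proposition}

Part i) is a direct consequence of \cite{zls}. Together with \eqref{eq:tail}, it shows that on this class one bit per iteration gives the same minimax iteration complexity as the whole gradient. Part ii) covers gradient descent, as well as det-CGD with Rand-$k$ or Bernoulli sketches.

\section{Leveraging the spectral structure}

We return to Assumption~\ref{ass:L} and ask for a better worst-case bound in terms of $\mL$ alone.

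\begin{theorem}\label{thm:spec}
Let Assumptions~\ref{ass:inf} and~\ref{ass:L} hold, let $\mQ\in\bbS^d_{++}$ and $\eps>0$, and define $T_j$ by \eqref{eq:T}. Then det$_4$-CGD stops almost surely, at a point with $\norm{\nabla f(x)}_{\mQ}\le\eps$. With
\[
\Pi=\prod_{j=1}^4(1+T_j)^{1/4},
\]
it makes $O(\Pi)$ evaluations and sends $O\big(\Pi+\sum_{j\ge5}T_j\big)$ real numbers in expectation.
\end{theorem}

Since $\Pi\le1+T_1$, neither bound is worse in order than what \eqref{eq:source} can give. Both can be polynomially better. For $\mQ=\mI_d$, $\mL=\Diag(d^2,d^2,1,\dots,1)$, $d\ge4$ and $\eps^2\le\Delta$, both costs are $O(d\Delta/\eps^2)$. On the same problem, \eqref{eq:source} and all bounds in terms of $\tr(\mL)$ are at least of order $d^2\Delta/\eps^2$.

The theorem also settles when the determinant rate of \cite{detcgd} can be had in the Euclidean norm.

\begin{corollary}\label{cor:four}
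Let $\mQ=\mI_d$. Consider all $\mL\in\bbS^d_{++}$ and all $\eps^2\le\lambda_{\min}(\mL)\Delta$.
\begin{itemize}
\item[i)] If $d\le4$, a point with $\norm{\nabla f}\le\eps$ can be found with $O(\det(\mL)^{1/d}\Delta/\eps^2)$ evaluations in expectation.
\item[ii)] If $5\le r\le d$, no method does so with $C_d(\lambda_1\cdots\lambda_r)^{1/r}\Delta/\eps^2$ evaluations in expectation throughout this range, for any constant $C_d$.
\end{itemize}
\end{corollary}

In particular, the determinant rate fails for every $d\ge5$, and the number four in Theorem~\ref{thm:spec} cannot be increased.

\section{Distributed setting}

Let $f=\frac1n\sum_{i=1}^nf_i$, with $f_i$ stored on client $i$. To run \ref{eq:alg}, each client sends $f_i(x^0)$ once and $f_i(y^k)$ in iteration $k$. The server averages these numbers and broadcasts one bit. The iterates are those of the single-node method, so \eqref{eq:tail} gives the following.

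\begin{corollary}
Suppose that the average $f$ satisfies Assumptions~\ref{ass:inf} and~\ref{ass:tr}, and let $p\in(0,1)$. With $1+\lceil32\tau\Delta/(p\eps)^2\rceil$ numbers per client, the output satisfies $\norm{\nabla f(\hat x)}_{\mD(\hat x)}\le\eps$ with probability at least $1-p$.
\end{corollary}

Nothing is assumed about the individual $f_i$, and the non-vanishing term of \cite[Theorem 3]{detcgd} is absent. Its removal is due to shared randomness, as in \cite{core}. The new feature is that the trace condition on $f$ suffices.

\section{Conclusion}

\subsection{Limitations}

Both methods use function values, which det-CGD does not. The first method is sequential: when $\tau$ is much larger than $\lambda_{\max}(\mD\mL)$, it needs more iterations than det-CGD with a sketch of high rank. For a non-constant field it assumes exact sampling of \eqref{eq:sde}. Its hypothesis needs a margin above $f(x^0)$, unlike that of \cite{peng}, and it does not gain from more clients, unlike the methods of \cite{detmarina}. The second method has a large absolute constant and helps only when $\lambda_1\gg\lambda_4$. We do not claim that it is optimal for each individual spectrum.

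\subsection{Future work}

It is open whether the rate of Theorem~\ref{thm:main} can be reached from gradient sketches alone. It would also be interesting to determine the exact dependence of the complexity on the leading eigenvalues of $\mL$, and to allow noisy function values.

\appendix
\part*{Appendix}

\section{Trace-smooth case}

\subsection{Proof of Proposition~\ref{prop:barrier}}

Put $\bm N=\mL^{1/2}\mR^k\mL^{1/2}$ and $\bm A=\E\bm N=\mL^{1/2}\mD\mL^{1/2}$. The stepsize condition reads $\E[\bm N^\top\bm N]\preceq\bm A$. Jensen's inequality gives $\bm A^2\preceq\E[\bm N^\top\bm N]\preceq\bm A$, so $\bm A\preceq\mI_d$.

The trace of a matrix is at most the sum of its singular values. Two applications of the Cauchy--Schwarz inequality therefore give
\[
\tr\bm A=\E\tr\bm N\le\E\big[\sqrt{\rank\mS^k}\,\norm{\bm N}_F\big]\le\sqrt{\E\rank\mS^k\cdot\tr\bm A}.
\]
The matrices $\bm A$ and $\mD\mL$ have the same eigenvalues, and both claims follow. \qed

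\subsection{Proof of Theorem~\ref{thm:main}}

We use the following estimate for one iteration, which is proved in Appendix~\ref{sec:lemmas}.

\begin{lemma}\label{lem:step}
Let $f\in C^2$ be bounded below and let $X$ solve \eqref{eq:sde}. Define
\[
b=\tr(\mD\nabla^2f),\qquad q(x)=\E\big(f(x)-f(X_1)\big)_+,\qquad a(x)=\frac{\gamma^2}2\,\E\int_0^1b(X_s)_+\,ds .
\]
Then, for all $\eps>0$ and $t\in[0,1]$,
\begin{align}
\E\int_0^1\min\big\{\norm{\nabla f(X_s)}^2_{\mD(X_s)},\eps^2\big\}\,ds&\le\frac{4\eps}\gamma\big(q(x)+a(x)\big),\label{eq:step}\\
\E\big(f(X_t)-f(x)\big)_+&\le q(x)+2a(x).\label{eq:up}
\end{align}
\end{lemma}

\paragraph{i)} The acceptance rule gives $f(x^k)-f(x^{k+1})=(f(x^k)-f(y^k))_+$. Hence
\begin{equation}\label{eq:tele}
\sum_{k=0}^{K-1}\E\,q(x^k)=f(x^0)-\E f(x^K)\le\Delta .
\end{equation}
Apply \eqref{eq:step} at $x=x^k$, take expectations and average over $k$. By the definition of $\hat x$, the left-hand side becomes $\E\min\{G^2,\eps^2\}$, and the average of $\E\,a(x^k)$ is $\frac{\gamma^2}2\E\,b(\hat x)_+$. With \eqref{eq:tele}, this proves \eqref{eq:uncond}.

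\paragraph{ii)} If $f\in C^2$, Assumption~\ref{ass:tr} gives \eqref{eq:step} with $\gamma^2\tau/2$ in place of $a(x)$. We check that the same inequality holds when $\mD$ is constant and $f$ is only $C^1$.

Let $f_\nu$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\nu$. Then $f_\nu$ is smooth, $f_\nu\ge f^{\inf}$, and $\tr(\mD\nabla^2f_\nu)\le\tau$ everywhere. So the inequality holds for $f_\nu$. As $\nu\to0$, we have $f_\nu\to f$ and $\nabla f_\nu\to\nabla f$ pointwise. The integrand on the left is at most $\eps^2$, and the variable defining $q(x)$ is at most $f_\nu(x)-f^{\inf}$. Bounded convergence gives the inequality for $f$.

Averaging as in part i), we obtain
\[
\eps^2\,\Prob(G\ge\eps)\le\E\min\{G^2,\eps^2\}\le\eps r,\qquad r=\frac{4\Delta}{\gamma K}+2\gamma\tau=\sqrt{\frac{32\tau\Delta}K}.
\]
This is \eqref{eq:tail}. The method does not depend on $\eps$, so for three independent runs
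\[
\E\min\{G_1,G_2,G_3\}^2\le\int_0^\infty2\eps\min\{1,(r/\eps)^3\}\,d\eps=3r^2,
\]
which is \eqref{eq:mean}. \qed

\subsection{Proof of Corollary~\ref{cor:local}}

Choose a smooth, concave, nondecreasing function $\psi$ that is the identity on $(-\infty,f(x^0)+H/2]$ and is constant on $[f(x^0)+H,\infty)$. The function $g=\psi\circ f$ has the same initial gap as $f$, and on all of $\R^d$
\[
\tr(\mD\nabla^2g)=\psi'(f)\tr(\mD\nabla^2f)+\psi''(f)\norm{\nabla f}_{\mD}^2\le\tau .
\]
Since $f(x^k)\le f(x^0)$, the method makes the same decisions on $f$ and on $g$. Thus \eqref{eq:tail} holds for $\nabla g(\hat x)$.

If $\nabla g(\hat x)\ne\nabla f(\hat x)$, then $f(\hat x)>f(x^0)+H/2$, and so $g(\hat x)-g(x^\kappa)\ge H/2$. Apply \eqref{eq:up} and \eqref{eq:tele} to $g$. By Markov's inequality, this event has probability at most $\frac2H\big(\frac\Delta K+\gamma^2\tau\big)=\frac{6\Delta}{HK}$. \qed

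\subsection{Proof of Proposition~\ref{prop:lower}}

The substitution $x=x^0+\mD^{1/2}z$ reduces both parts to $\mD=\mI_d$ and $x^0=0$.

\paragraph{i)} We use \cite[Corollary 8]{zls} in dimension seven with H\"older exponent one. It provides an absolute constant $c'>0$ with the following property. Consider functions on $\R^7$ with an $\ell$-Lipschitz gradient and initial gap at most $\Delta$, and let $\eps^2\le c'\ell\Delta$. Then a randomized method that finds an $\eps$-stationary point with probability at least $1/2$ on each of them needs $c'\ell\Delta/\eps^2$ value-and-gradient queries.

Take $\ell=\tau/7$ and regard these functions as functions on $\R^d$ that ignore the remaining coordinates. They satisfy Assumption~\ref{ass:tr}, and the claim follows.

\paragraph{ii)} Run the method for each seed, answering every evaluation with the value $0$ and the gradient $\Gamma e_1$. Let $\mathcal A$ be the finite set consisting of $0$, all evaluated points and all outputs. Choose $r>0$ so that the closed balls of radius $r$ around these points are disjoint. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ for $\norm z\le r/2$ and to $0$ for $\norm z\ge r$. Put
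\[
\varphi(z)=-\Gamma\delta\log\frac{\delta^2+\norm{z-\delta e_1}^2}{2\delta^2},\qquad f(x)=\sum_{a\in\mathcal A}(\chi\varphi)(x-a).
\]
Then $\varphi(0)=0$ and $\nabla\varphi(0)=\Gamma e_1$, so $f$ reproduces all the answers. With $s=\norm{z-\delta e_1}^2$ and $d\ge2$,
\[
\tr\nabla^2\varphi(z)=-\Gamma\delta\,\frac{2d\delta^2+(2d-4)s}{(\delta^2+s)^2}\le0 .
\]
Hence $\tr\nabla^2(\chi\varphi)\le2\langle\nabla\chi,\nabla\varphi\rangle+\varphi\tr\nabla^2\chi$. As $\delta\to0$, we have $\varphi\to0$ uniformly on $\{\norm z\le r\}$ and $\nabla\varphi\to0$ uniformly on $\{r/2\le\norm z\le r\}$. For small $\delta$, the function $f$ therefore satisfies Assumptions~\ref{ass:inf} and~\ref{ass:tr}. \qed

\section{Matrix-smooth case}

\subsection{Proof of Theorem~\ref{thm:spec}}

We work in the coordinates of Section~\ref{sec:alg}. Step 1 never increases $f$. By Assumption~\ref{ass:L}, Step 3 decreases $f$ by at least half the sum of $(\partial_jf(x))^2$ over the selected $j$. Index $j$ is selected with probability $h\lambda_j/\eps^2$, so the conditional expectation of this decrease is at least
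\[
\frac h{2\eps^2}\sum_{j\ge4}\lambda_j(\partial_jf(x))^2 .
\]

Consider a pass that reaches Step 3. If the first alternative of Lemma~\ref{lem:head} holds, $f$ has already dropped by $h$. Otherwise the first $m$ coordinates contribute at most $\eps^2/2$ to $\norm{\nabla f(x)}_{\mQ}^2>\eps^2$, and the displayed quantity is at least $h/4$. Conditionally on the history before Step 3, such a pass thus lowers $f$ by at least $h/4$ in expectation.

The total decrease is at most $\Delta$. So the expected number of passes that reach Step 3 is at most $4\Delta/h=4(1+T_4)$, and the method stops almost surely.

For $j\le3$ we have $1+h\lambda_j/\eps^2\le2(1+T_j)/(1+T_4)$. Lemma~\ref{lem:head} bounds the expected cost of Step 1 given the earlier passes. The expected total number of evaluations is therefore
\[
O\bigg((1+T_4)\prod_{j=1}^3\Big(\frac{1+T_j}{1+T_4}\Big)^{1/4}\bigg)=O(\Pi).
\]
Each evaluation in Steps 1 and 2 sends at most four numbers. Step 3 sends at most $4\sum_{j\ge4}T_j$ numbers in total in expectation, and $T_4\le\Pi$. \qed

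\subsection{Proof of Corollary~\ref{cor:four}}

\paragraph{i)} Here $T_j\ge1$ for $j\le d\le4$, so $\Pi\le\prod_{j\le d}(2T_j)^{1/d}=2\det(\mL)^{1/d}\Delta/\eps^2$.

\paragraph{ii)} We use the planar lower bound of \cite[Theorem 3.2 and Remark 1 of the journal version]{hz}. For functions $g$ on $\R^2$ with a $1$-Lipschitz gradient and initial gap at most $1$, randomized methods need $\Omega(1/\eta)$ value-and-gradient queries, up to logarithmic factors, to find an $\eta$-stationary point.

Put $f(x)=g(\sqrt\Lambda x_1,\sqrt\Lambda x_2)$, $\mL=\Diag(\Lambda,\Lambda,1,\dots,1)$ and $\Delta=\eps=1$. An $\eps$-stationary point of $f$ gives a $\Lambda^{-1/2}$-stationary point of $g$, so $\Lambda^{1/2-o(1)}$ evaluations are necessary. The bound in the statement equals $C_d\Lambda^{2/r}\le C_d\Lambda^{2/5}$. By Markov's inequality, stopping such a method after a constant multiple of this number keeps any desired constant success probability. This is a contradiction for large $\Lambda$. \qed

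\section{Proofs of technical lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:head}}

The routine samples a grid, descends slightly below the best sample, and explores the small region in which it is then trapped. It calls itself on finer grids for the descent and for the final search.

\paragraph{Notation.} Put $w_j=18\lambda_j/\eps^2$ and $\norm v_w^2=\sum_jw_jv_j^2$. For $i\ge0$ let
\[
h_i=2^{-12i}h,\qquad\eta_i=2^{-i-1}.
\]
The \emph{cells} of level $i$ are the closed cubes of the lattice $\sqrt{h_{i+1}}\,\mathbb Z^m$. Each is a union of cells of level $i+1$.

Every function below satisfies Assumption~\ref{ass:L} with the matrix $2\mI_m$. For such a function $F$, a cell $C$ of level $i$ and a point $y\in C$,
\begin{equation}\label{eq:cell}
\min_{v\text{ vertex of }C}F(v)<F(y)+h_{i+1}.
\end{equation}
To see this, round each coordinate of $y$ at random to obtain a vertex $v$ with mean $y$. Then $\E F(v)\le F(y)+\E\norm{v-y}^2\le F(y)+mh_{i+1}/4$, and $m\le3$.

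\paragraph{Specification.} We define a procedure $\mathsf P(i,F,U,x)$. Its input consists of a set $U$ that is $\R^m$ or a finite union of cells of level $i$, a point $x\in U$, and a function $F$ with
\begin{equation}\label{eq:inv}
F>F(x)\quad\text{on }\partial U.
\end{equation}
It returns $y\in U$ with $F(y)\le F(x)$, together with one of the guarantees
\[
\text{(D)}\quad F(y)\le F(x)-h_i,\qquad\qquad\text{(S)}\quad\norm{\nabla F(y)}_w\le1+4\eta_i .
\]
The routine of the lemma is $\mathsf P(0,g,\R^m,x)$. For $i=0$, (S) reads $\norm{\nabla g(y)}_w\le3$, which is the second alternative of the lemma.

\paragraph{The last level.} Suppose $h_iw_1\le1/4$. If $\norm{\nabla F(x)}_w\le1$, return $x$ with (S). Otherwise $\norm{\nabla F(x)}^2>1/w_1\ge4h_i$, and $y=x-\frac12\nabla F(x)$ satisfies
\[
F(y)\le F(x)-\tfrac14\norm{\nabla F(x)}^2\le F(x)-h_i.
\]
On the segment from $x$ to $y$ we have $F\le F(x)$. By \eqref{eq:inv} the segment avoids $\partial U$, so $y\in U$. Return $y$ with (D).

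\paragraph{The other levels.} Suppose $h_iw_1>1/4$, and define
\[
p(y)=\eta_i^2\sum_{j=1}^m\frac{(y_j-x_j)^2}{1+h_iw_j},\qquad\tilde F=F+p,\qquad E=\{y:p(y)\le h_i\}.
\]
The recursive calls use $\tilde F$. Since $1+\sum_{i\ge0}2\eta_i^2\le2$, all functions in the recursion have smoothness matrix $2\mI_m$, as claimed. The penalty has two properties.
\begin{itemize}
\item[(a)] If $y\in U\setminus E$ and $\tilde F(y)\le F(x)$, then $y$ satisfies (D).
\item[(b)] On $E$ we have $\norm{\nabla p}_w^2\le4\eta_i^2p/h_i\le4\eta_i^2$. As $4\eta_{i+1}+2\eta_i=4\eta_i$, a point of $E$ that satisfies (S) for $\tilde F$ at level $i+1$ satisfies (S) for $F$ at level $i$.
\end{itemize}
The procedure has four stages.

\emph{Stage 1: sampling.} Let $A$ be the number of vertices of level $i$ in $E$. Draw $\lceil\sqrt A\rceil$ of them independently and uniformly. Let $z$ minimize $\tilde F$ among $x$ and the samples that lie in $U$. Then
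\begin{equation}\label{eq:inv2}
\tilde F\ge F>F(x)\ge\tilde F(z)\quad\text{on }\partial U.
\end{equation}
Call a vertex \emph{low} if it lies in $U$ and its value of $\tilde F$ is less than $\tilde F(z)$. Call a cell \emph{low} if it is contained in $U$ and has a low vertex.

\emph{Stage 2: descent.} Compute $z'=\mathsf P(i+1,\tilde F,U,z)$. The input is valid by \eqref{eq:inv2}. If this call reports (S), return $z'$, which is a valid output by (a) or (b). Otherwise
\begin{equation}\label{eq:drop}
\tilde F(z')\le\tilde F(z)-h_{i+1}.
\end{equation}

\emph{Stage 3: exploration.} Take a cell of level $i$ in $U$ that contains $z'$. It is low by \eqref{eq:cell} and \eqref{eq:drop}. Call two cells adjacent if they intersect, and explore the connected component of this cell among the low cells. If a low vertex outside $E$ is met, return it, using (a). Otherwise the component is finite. Let $U'$ be its union, and let $z''$ minimize $\tilde F$ among $z'$ and the vertices of its cells.

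\emph{Stage 4: search in the trap.} Return $\mathsf P(i+1,\tilde F,U',z'')$.

We check that the input of the last call is valid. A point $y\in\partial U'$ lies in a cell $C$ that is adjacent to the component and does not belong to it. If $C\not\subseteq U$, the interior of $C$ is disjoint from $U$, so $y\in\partial U$. Then $\tilde F(y)>\tilde F(z)\ge\tilde F(z'')$ by \eqref{eq:inv2}. If $C\subseteq U$, then $C$ has no low vertex, and \eqref{eq:cell} and \eqref{eq:drop} give
\[
\tilde F(y)>\tilde F(z)-h_{i+1}\ge\tilde F(z')\ge\tilde F(z'').
\]
So \eqref{eq:inv} holds for this call. Moreover, \eqref{eq:cell} and the choice of $z''$ give $\tilde F>\tilde F(z'')-h_{i+1}$ on $U'$. The call therefore cannot report (D). It reports (S), and its output is valid by (a) or (b). Correctness follows by induction, starting from the last level.

\paragraph{Cost.} Order the $A$ vertices in $E$ by their value of $\tilde F$, placing those outside $U$ last. If at least $l$ of them are low, then all $N=\lceil\sqrt A\rceil$ samples missed the first $l$. The expected number of low vertices in $E$ is thus at most
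\[
\sum_{l=1}^A(1-l/A)^N\le\frac A{N+1}\le\sqrt A .
\]
A vertex belongs to at most $8$ cells, and a cell has at most $26$ neighbors. So Stages 1 and 3 make $O(\sqrt A)$ evaluations in expectation, conditionally on the input of the call.

The $j$-th semi-axis of $E$ is $\sqrt{h_i(1+h_iw_j)}/\eta_i$, and the mesh is $\sqrt{h_i}/64$. Hence $A=O\big(8^i\prod_j(1+h_iw_j)^{1/2}\big)$. Above the last level we have $1+h_iw_1\le5h_iw_1\le5\cdot2^{-12i}(1+hw_1)$. Using $h_i\le h$ for the other coordinates, we get
\[
\sqrt A=O\bigg(2^{3i/2}\,2^{-3i}\prod_{j=1}^m(1+hw_j)^{1/4}\bigg).
\]
There are at most $2^i$ calls of level $i$. A call of the last level costs $O(1)$ and can be charged to its parent, if it has one. Since $\sum_i2^{-i/2}$ converges, the expected total cost is $O\big(\prod_j(1+hw_j)^{1/4}\big)$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Put $\sigma_s=\norm{\nabla f(X_s)}_{\mD(X_s)}$ and $Z=\frac{\gamma^2}2\int_0^1b(X_s)_+\,ds$. We may assume that $\E Z=a(x)$ is finite. It\^o's formula gives
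\begin{equation}\label{eq:ito}
f(X_t)-f(x)=M_t+\frac{\gamma^2}2\int_0^tb(X_s)\,ds\le M_t+Z,\qquad t\in[0,1],
\end{equation}
where $M$ is a continuous local martingale with $M_0=0$ and $\langle M\rangle_t=\gamma^2\int_0^t\sigma_s^2\,ds$.

By \eqref{eq:ito}, $M$ is bounded below by the integrable variable $f^{\inf}-f(x)-Z$. Fatou's lemma shows that $M$ is a supermartingale on $[0,1]$. Inequality \eqref{eq:ito} also gives $(M_1)_-\le(f(x)-f(X_1))_++Z$. For a stopping time $\rho\le1$ we have $M_\rho\ge\E[M_1\mid\mathcal F_\rho]$ and $\E M_\rho\le0$. Therefore
\begin{equation}\label{eq:neg}
\E(M_\rho)_+\le\E(M_\rho)_-\le\E(M_1)_-\le q(x)+a(x).
\end{equation}
Taking $\rho=t$ and using \eqref{eq:ito} proves \eqref{eq:up}.

For \eqref{eq:step}, let $\rho$ be the first time at which $|M_s|=\gamma\eps$, or $1$ if there is no such time. Then
\[
\int_0^1\min\{\sigma_s^2,\eps^2\}\,ds\le\gamma^{-2}\langle M\rangle_\rho+\eps^2\,\mathbf 1\{\rho<1\}.
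\]
The process $M$ stopped at $\rho$ is a martingale bounded by $\gamma\eps$, so
\[
\E\langle M\rangle_\rho=\E M_\rho^2\le\gamma\eps\,\E|M_\rho|,\qquad\Prob(\rho<1)\le\frac{\E|M_\rho|}{\gamma\eps}.
\]
The left-hand side of \eqref{eq:step} is thus at most $2\eps\,\E|M_\rho|/\gamma$. By \eqref{eq:neg}, $\E|M_\rho|\le2(q(x)+a(x))$, and \eqref{eq:step} follows. \qed

\end{document}
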